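# Nearly Optimal Sparse Online Learning via Amplified Truncated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Langford, Li and Zhang for truncated gradient charges an extra $g\|\bar w\|_1$ per round for sparsification. Holding the learner to $k$ nonzero weights makes this charge of order $\|\bar w\|_1/\sqrt k$, and no deterministic learner does better. We give a randomized method for linear prediction with three properties:

1. It never uses more than $k$ nonzero weights, and its entire state fits in $O(k\log(dT))$ words, for $d$ features and $T$ rounds.
2. On every fixed sequence of examples, its expected charge against the $L_1$ ball of radius $R$ is $\tilde O(R/k)$ for Lipschitz losses and $\tilde O(R^2/k^2)$ for smooth losses. The other terms of the bound are almost unchanged.
3. Both rates are optimal up to logarithmic factors.

In particular, regret $O(\sqrt T)$ is attainable in memory $\tilde O(T^{1/2})$ for the hinge loss and $\tilde O(T^{1/4})$ for the logistic loss.

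## 1 Introduction

A linear model over billions of features may be too large to store while it is being trained. We ask how much accuracy an online learner must give up if it may use only $k$ nonzero weights and about $k$ words of memory. We call the part of the average regret that remains as $T\to\infty$ the *price of sparsity*.

Three natural approaches fall short:

1. Shrinking or rounding small weights discards part of the gradient, and the errors can all point the same way.
2. Sampling a sparse vector from a dense one avoids this bias, but the dense vector must be stored.
3. Hashing features into $k$ counters saves memory, but the resulting model is dense, and its noise scales with the norm of the whole weight vector.

### 1.1 What Others Do

Truncated gradient [11] was followed by forward-backward splitting [9], regularized dual averaging [22] and FTRL-Proximal [13]. Their regret bounds control an $L_1$ penalty and do not count nonzero weights. All of these methods are deterministic, so Theorem 6.1(d) applies to them.

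Guarantees on the support or on memory are known under statistical or curvature assumptions [18, 19, 23]. Tai et al. [20] combine a sketch with a table of large weights, and analyze weight recovery in the batch setting and for non-adversarial orderings. In batch learning, Shalev-Shwartz, Srebro and Zhang [17] obtain prices $R/\sqrt k$ for Lipschitz losses and $R^2/k$ for smooth losses. They need only an $L_\infty$ bound on the features, whereas we use the Euclidean bound of [11].

The closest guarantees under the Euclidean bound are those of Acharya et al. [1]. For Lipschitz losses they reach error $O(1/\sqrt T)$ by projecting to $\tilde O(T)$ dimensions. Their sparsified mirror descent needs order $T^2$ weights if it sparsifies after every example. The variance bound for feature hashing [21] gives prices $\|\bar w\|/\sqrt k$ and $\|\bar w\|^2/k$, with dense weights.

Two related lines of work study different problems. Peng and Rubinstein [16] compete in small memory with the best single expert, with regret polynomial in the number of experts. Online sparse regression [10] limits the features that may be observed.

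### 1.2 What We Do

We keep a sparse base vector and update it only at the end of an epoch. Within an epoch, the recent gradient steps are held in sketches and applied with a coefficient slightly *larger* than one. This amplification produces a negative regret term that pays for the truncation at the end of the epoch. What remains is the noise from sampling the recent steps, and it is small because their sum is short.

For $\|x\|\le1$ and $\|\bar w\|_1\le R\le\sqrt k$, the worst-case prices compare as follows.

| Learner | Lipschitz loss | Smooth loss |
|---|---|---|
| Truncated gradient, or any deterministic learner, held to $k$ weights | $\Omega(R/\sqrt k)$ | $\Omega(R/\sqrt k)$ |
| Hashing into $k$ counters (dense weights) | $O(R/\sqrt k)$ | $O(R^2/k)$ |
| **Theorem 3.1** | $\tilde O(R/k)$ | $\tilde O(R^2/k^2)$ |
| Any learner with $k$ weights (Theorem 6.1) | $\Omega(R/k)$ | $\Omega(R^2/k^2)$ |

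Here $\tilde O$ hides powers of $\log(dT)$. Our bound holds in expectation, for linear prediction, on sequences fixed in advance. This covers all three losses listed in [11]. Section 6 shows that the improvement is impossible for deterministic learners, for general convex losses, and against an adversary who sees the weights.

## 2 Online Learning with GD

In round $i=1,\dots,T$, the learner chooses $w_i\in\mathbb R^d$, receives $z_i=(x_i,y_i)$, and pays $L(w_i,z_i)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The operator $H_b$ keeps the $b$ entries of largest magnitude and zeroes the others.

**Assumption 2.1.** The loss is $L(w,z)=\phi(w^\top x,y)$, with $\phi$ convex in its first argument and $\|x\|\le C$. There are $A,B\ge0$ such that the subgradient $\nabla L(w,z)=\phi'(w^\top x,y)x$ satisfies $\|\nabla L(w,z)\|^2\le AL(w,z)+B$.

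Put $a_i=\nabla L(w_i,z_i)$. Truncated gradient, with threshold $\theta=\infty$, starts at zero, forms $w_i-\eta a_i$, and moves each coordinate toward zero by $\eta g_i$ without crossing zero. For any gravities $g_i\ge0$ and any $\bar w$, Theorem 3.1 of [11] states that

$$
\frac1T\sum_{i=1}^T\Big[(1-0.5A\eta)L(w_i,z_i)+g_i\|w_{i+1}\|_1\Big]
\le\frac{\eta B}2+\frac{\|\bar w\|^2}{2\eta T}+\frac1T\sum_{i=1}^T\Big[L(\bar w,z_i)+g_i\|\bar w\|_1\Big].\tag{1}
$$

We will replace the $L_1$ term on the left by a hard bound on $\|w_i\|_0$, and reduce the $L_1$ term on the right.

Let $\lambda=\lceil\log_2\max\{d,T,2\}\rceil$. By adding features that are always zero, we may assume $d=2^\lambda\ge T$. A *word* holds one real number or $O(\lambda)$ bits. Section 5 treats finite precision.

## 3 Sparse Online Learning

### 3.1 Simple Budgeted Truncation

We first see what (1) gives under a budget. As in the Misra–Gries summary [14], let $\eta g_i$ be the $(k+1)$-st largest magnitude in $w_i-\eta a_i$. Then $\|w_{i+1}\|_0\le k$. Summing over the $k+1$ largest coordinates gives

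$$
\|w_{i+1}\|_1\le\|w_i\|_1+\eta\sqrt{k+1}\,\|a_i\|-(k+1)\eta g_i .
$$

Hence $\sum_i g_i\le\sum_i\|a_i\|/\sqrt{k+1}$. For gradients of norm at most one, the price in (1) is at most $\|\bar w\|_1/\sqrt{k+1}$. By Theorem 6.1(d), no deterministic rule improves this by more than a factor of two.

### 3.2 Unbiased Sparsification from a Sketch

A *sketch* stores a random linear image of a vector $v$, so it can be maintained under additive updates. Its random choices form its *seed*. We use two published sketches. Both guarantees hold for each $v$ that does not depend on the seed, and the sizes include the seed.

- **Norm sketch [2].** With $O(\log(1/\delta))$ words, it returns $N(v)$ such that $\|v\|\le N(v)\le2\|v\|$ with probability at least $1-\delta$.
- **CountSketch [5].** With $O(b\log(d/\delta))$ words, it returns $\tilde v$ such that $\|\tilde v\|_\infty\le\|v\|_1$ always, and $\|\tilde v-v\|_\infty\le\|v-H_bv\|/\sqrt b$ with probability at least $1-\delta$.

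For $1\le b\le d$, run CountSketch with $\delta=1/(4bd^2)$ and set $F(v)=H_{2b}\tilde v$. The $(2b+1)$-st largest magnitude of $v$ is at most $\|v-H_bv\|/\sqrt b$. So $\|F(v)-v\|_\infty\le3\|v-H_bv\|/\sqrt b$ when the sketch succeeds. When it fails, the error is at most $2\sqrt d\|v\|$. Therefore

$$
\mathbf E\|F(v)-v\|_\infty^2\le\frac{9\|v-H_bv\|^2}{b}+\frac{\|v\|^2}{bd}\le\frac{10\|v\|^2}{b}.\tag{2}
$$

The vector $F(v)$ is sparse but biased. The next lemma removes the bias.

**Lemma 3.1.** There is a sketch of $O(b\lambda^2)$ words that returns a vector $Q(v)$ such that, for all fixed $v$ and $x$,

$$
\|Q(v)\|_0\le2b\lambda+1,\qquad \mathbf EQ(v)=v,\qquad
\mathbf E\big(x^\top(Q(v)-v)\big)^2\le\frac{20\lambda}{b}\|v\|^2\|x\|^2 .
$$

Up to logarithms, this is the variance obtained by sampling coordinates of a stored vector in proportion to their squares [6]. The construction, given in the appendix, is a vector-valued form of the recursive estimator of Braverman and Ostrovsky [4].

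### 3.3 Amplified Truncated Gradient

The rounds are divided into *epochs*, each with a $b$-sparse base vector $u$. Let $\Delta_i$ be the sum of the steps $-\eta a_s$ over the rounds $s<i$ in the epoch of round $i$. For a constant $\kappa\in(0,1]$, we would like to play

$$
v_i=u+(1+\kappa)\Delta_i .\tag{3}
$$

Suppose the steps of an epoch sum to $\Delta$. Merging $\Delta$ into the base and truncating adds about $(R\|\Delta\|/\sqrt b+R^2/b)/\eta$ to the regret. The amplification in (3) subtracts $\kappa\|\Delta\|^2/(2\eta)$. We end the epoch when $\|\Delta\|$ reaches order $R/\sqrt b$, where the gain covers the cost. Applying Lemma 3.1 to a vector this short perturbs a prediction by only about $R/b$.

Two dependencies need care. First, once a sketch is used for prediction, later gradients depend on its seed. We therefore read a sparsifying sketch only after its input is complete. Keeping seeds unread in this way is familiar from robust streaming [3].

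A *block* is an interval $I=\{(p-1)2^h+1,\dots,p2^h\}$ with $p$ odd and $0\le h<\lambda$. The binary expansion of $i-1$ partitions $\{1,\dots,i-1\}$ into a family $\mathcal D(i)$ of at most $\lambda$ blocks. Let $\Delta^I$ be the sum of the steps in $I$ that belong to the epoch of round $\max I+1$. Call $I\in\mathcal D(i)$ *expired* at round $i$ if rounds $i$ and $\max I+1$ lie in different epochs. Then

$$
\Delta_i=\sum_{I\in\mathcal D(i)}\big(1-\mathbf 1[I\text{ expired at }i]\big)\Delta^I .\tag{4}
$$

Second, the time at which a block expires depends on its sampling noise, so dropping its sample at that time would create a bias. We keep the sample and subtract a second, independent one.

---

**Algorithm 1: Amplified Truncated Gradient**

**Inputs:** horizon $T$, budget $k$, radius $R$, learning rate $\eta$, amplification $\kappa$.

Set $b=\lfloor k/(7\lambda^2)\rfloor$ and $\rho=13R/(\kappa\sqrt b)$. Let $\Pi$ be Euclidean projection onto the $L_1$ ball of radius $R$.

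Each block $I$ has two independent sketches $Q_I,Q_I'$ from Lemma 3.1. Each epoch starts with $V=0$ and fresh sketches $F$ and $N$, where $N$ has failure probability $\delta_0=\kappa/(82T^4)$.

**Initialize** $u=0$ and start an epoch. **For** $i=1,\dots,T$:

1. Play
$$
w_i=u+(1+\kappa)\sum_{I\in\mathcal D(i)}\Big(Q_I(\Delta^I)-\mathbf 1[I\text{ expired at }i]\,Q_I'(\Delta^I)\Big).
$$
2. Add $-\eta a_i$ to $F$, to $N$, and to the sketches of the blocks containing $i$. Add $\eta^2\|a_i\|^2$ to $V$.
3. Write $\Delta=\Delta_i-\eta a_i$. If $N(\Delta)\ge2\rho$ or $V\ge\rho^2$, then:
   - set $u\leftarrow H_b\big(\Pi(u+F(\Delta))\big)$;
   - zero the counters of the blocks containing $i$;
   - start a new epoch.

---

The vectors $\Delta$, $\Delta_i$ and $\Delta^I$ are represented only through sketches.

### 3.4 Regret Analysis

Constants in $O(\cdot)$ may depend on $\kappa$. Define

$$
\sigma=\frac{1040\,\lambda^{3/2}R}{\kappa b}=O\!\left(\frac{\lambda^{7/2}R}{k}\right).
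$$

**Theorem 3.1 (Budgeted Online Regret).** Let Assumption 2.1 hold, let $7\lambda^2\le k\le d$, and let $R,\eta>0$. Algorithm 1 uses $O(k\lambda)$ words and always has $\|w_i\|_0\le k$. For every fixed sequence $z_1,\dots,z_T$ and every $\bar w$ with $\|\bar w\|_1\le R$,

$$
\frac{1-(0.5+\kappa)A\eta}{T}\sum_{i=1}^T\mathbf EL(w_i,z_i)
\le(0.5+\kappa)\eta B+\frac{\|\bar w\|^2+R^2/T}{2\eta T}+\frac1T\sum_{i=1}^TL(\bar w,z_i)+\varepsilon_k ,
$$

where one may take

$$
\varepsilon_k=
\begin{cases}
GC\sigma&\text{if every }\phi(\cdot,y)\text{ is }G\text{-Lipschitz},\\[2pt]
\tfrac12\beta C^2\sigma^2&\text{if every }\phi'(\cdot,y)\text{ is }\beta\text{-Lipschitz}.
\end{cases}
$$

The proof is in the appendix.

For example, take $C=R=1$, $\kappa=1/2$ and $\eta=1/\sqrt T$. The hinge and logistic losses have $A=0$ and $B=1$. Their expected average regrets are at most

$$
\frac2{\sqrt T}+O\!\left(\frac{\lambda^{7/2}}k\right)
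\qquad\text{and}\qquad
\frac2{\sqrt T}+O\!\left(\frac{\lambda^{7}}{k^2}\right),
$$

respectively. This gives the memory bounds in the abstract.

For Lipschitz losses, the radius can be removed by learning a scale separately, as in Cutkosky and Orabona [7]. The result then holds for all comparators, like (1).

**Corollary 3.1.** Suppose $\phi(\cdot,y)$ is $G$-Lipschitz, and put $B=G^2C^2$. Let $\sigma_1$ be the value of $\sigma$ for $R=1$ and $\kappa=1/2$, and suppose $\sigma_1\le1$. For each $\eta>0$, there is a learner with the sparsity and memory of Theorem 3.1 such that, for every fixed sequence and every $\bar w\in\mathbb R^d$,

$$
\frac1T\sum_{i=1}^T\big[\mathbf EL(w_i,z_i)-L(\bar w,z_i)\big]
\le O(\eta B)+\frac{\|\bar w\|_1^2}{\eta T}+\sqrt B\,\sigma_1\|\bar w\|_1 .
$$

The effective gravity is thus $\tilde O(\sqrt B/k)$, compared with $\sqrt{B/(k+1)}$ in Section 3.1.

### 3.5 Stochastic Setting

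Averaging the iterates would destroy sparsity, so we stop at a random time.

**Theorem 3.2.** In the setting of Theorem 3.1, suppose $L\ge0$ and $(0.5+\kappa)A\eta<1$. Let the $z_i$ be i.i.d., let $\mathcal R(w)=\mathbf E_zL(w,z)$, and let $\tau$ be independent and uniform on $\{1,\dots,T\}$. For $\|\bar w\|_1\le R$, the $k$-sparse vector $w_\tau$ satisfies

$$
\big(1-(0.5+\kappa)A\eta\big)\mathbf E\mathcal R(w_\tau)
\le\mathcal R(\bar w)+(0.5+\kappa)\eta B+\frac{\|\bar w\|^2+R^2/T}{2\eta T}+\varepsilon_k .
$$

*Proof.* Apply Theorem 3.1 conditionally on the sample and take expectations. Since $w_i$ is independent of $z_i$, we have $\mathbf EL(w_i,z_i)=\mathbf E\mathcal R(w_i)$. ∎

## 4 Amplified Truncated Gradient for Least Squares

The square loss has $A=4C^2$, $B=0$ and $\beta=2$. Theorem 3.1 with $\kappa=1/2$ gives the following, with no bound on the labels.

**Corollary 4.1.** For every fixed sequence with $\|x_i\|\le C$ and every $\|\bar w\|_1\le R$,

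$$
\frac{1-4C^2\eta}{T}\sum_{i=1}^T\mathbf E(w_i^\top x_i-y_i)^2
\le\frac{\|\bar w\|^2+R^2/T}{2\eta T}+\frac1T\sum_{i=1}^T(\bar w^\top x_i-y_i)^2+C^2\sigma^2 .
$$

If $\bar w$ fits the data exactly, then $\eta=1/(8C^2)$ gives expected average loss at most $16C^2R^2/T+\tilde O(C^2R^2/k^2)$.

## 5 Efficient Implementation

**Time.** Decoding CountSketch directly scans all $d$ features. The sketch of Larsen et al. [12] avoids this. It uses $O(b\log d)$ words and $O(\log d)$ time per update. In time $b\log^{O(1)}d$, it lists $O(b)$ coordinates that include every $j$ with $|v_j|>\|v-H_bv\|/\sqrt b$. Its failure probability is $d^{-c}$ for any chosen constant $c$. Evaluating CountSketch on this list, and returning zero elsewhere, preserves (2) if each sketch is allowed half of the failure probability.

We can also allocate $F$, $Q_I$ and $Q_I'$ lazily. Each stores its first $b$ coordinate updates exactly, and returns the exact vector if no more arrive. Otherwise those updates pay for allocation and decoding. Which case occurs does not depend on that sketch's seed, so the analysis is unaffected.

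Keep $u$ in the balanced tree of Duchi et al. [8], which supports sparse updates followed by $L_1$ projection in logarithmic amortized time per updated entry. Applying $H_b$ deletes the smallest entries of this tree. A prediction looks up each active feature in at most $2\lambda+1$ tables. An example with $r\ge1$ nonzero features therefore takes amortized time $r\lambda^{O(1)}$.

**Precision.** Take a Lipschitz loss with $G=C=R=1$ and $\eta=T^{-1/2}$. Round each step and each new base toward zero, to multiples of $\gamma=(dT)^{-4}$. Lemma A.2 allows the rounded gradients. Rounding the base adds at most $2\gamma$ to (7). Rounding a gradient changes $a_i^\top(v_i-\bar w)$ by at most $(\gamma/\eta)(2+2\rho\sqrt{dT})$, since $\|\Delta_i\|\le\rho\sqrt T$ always. The total regret bound increases by $O(1)$. Every counter then needs $O(\lambda)$ bits, so the state has $O(k\lambda^2)$ bits.

## 6 Lower Bounds

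Throughout this section $\|x_i\|\le1$. Let $\psi$ be any even convex function with $\psi(0)=0$.

**Theorem 6.1.** In each case below, there are a sequence and a comparator with $\|\bar w\|_1\le R$ for which the expected average regret is at least the stated amount.

- **(a)** For $\phi(p,y)=\psi(p-y)$, $d\ge2k$, and any randomized learner with $\|w_i\|_0\le k$: $\ \frac12\psi(R/(2k))$.
- **(b)** For the same loss, $d\ge2M$, and any randomized learner that keeps $M$ bits between rounds and predicts in any way: $\ \frac1{10}\psi(R/(2M))$.
- **(c)** For $\phi(p,y)=-py$ and any learner: $\ R/\sqrt{2T}$.
- **(d)** For any $\phi$, $d\ge2k$, and any deterministic learner with $\|w_i\|_0\le k$: $\ \phi(0,1)-\phi(R/(2\sqrt k),1)$. This also holds for randomized learners if $x_i$ may depend on $w_i$.
- **(e)** For general convex $1$-Lipschitz functions of $w$, $d\ge2k$, and any randomized learner with $\|w_i\|_0\le k$: $\ R/(2\sqrt k)$.

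*Proof.* In (a)–(c) we use a random instance. Averaging then gives a fixed one. In (a), (d) and (e), let $\bar w$ equal $R/(2k)$ on the first $2k$ coordinates and zero elsewhere.

(a) Let $x_i=e_J$, with $J$ drawn afresh and uniformly from $\{1,\dots,2k\}$, and let $y_i=R/(2k)$. The comparator has zero loss. The learner predicts zero with probability at least $1/2$.

(b) Put $n=2M$ and $\bar w_j=s_jR/n$ for $j\le n$, where the $s_j$ are independent uniform signs. Present $(e_J,\bar w_J)$ with a fresh uniform $J\le n$ in each round. Fix the learner's coins, and let $Z$ be its state before a round. With entropy in bits,

$$
H(s_J\mid Z,J)\ge\frac{H(s\mid Z)}n\ge\frac{n-M}n=\frac12 .
$$

By Fano's inequality, the sign of the prediction differs from $s_J$ with probability more than $1/10$, counting zero as positive. Such an error costs at least $\psi(R/n)$. The comparator has zero loss.

(c) Take $x_i=e_1$ and independent uniform labels $\pm1$. The learner has expected loss zero. The better of $\pm Re_1$ has expected total loss $-R\,\mathbf E|\sum_iy_i|\le-R\sqrt{T/2}$, by Khintchine's inequality.

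(d) Among the first $2k$ coordinates, choose $k$ on which $w_i$ vanishes. Let $x_i$ equal $1/\sqrt k$ there and zero elsewhere, and let $y_i=1$. Then $w_i^\top x_i=0$ and $\bar w^\top x_i=R/(2\sqrt k)$. For a deterministic learner, this sequence can be computed in advance.

(e) Use the loss $\|w-\bar w\|$ in every round. A $k$-sparse vector misses at least $k$ nonzero coordinates of $\bar w$. ∎

For $R\le2\sqrt k$, the quantity in (d) is at least $R/(2\sqrt k)$ for the hinge and square losses, and at least $R/(8\sqrt k)$ for the logistic loss.

Now take $\psi$ to be the absolute value or the Huber function. Parts (a) and (c), together with Theorem 3.1, give the minimax rates.

**Corollary 6.1.** Let $C=R=1$ and $7\lambda^2\le k\le d/2$. The minimax expected average regret of $k$-sparse learners on fixed sequences is

- $\tilde\Theta(T^{-1/2}+k^{-1})$ over convex $1$-Lipschitz $\phi$;
- $\tilde\Theta(T^{-1/2}+k^{-2})$ over those $\phi$ that also have a $1$-Lipschitz derivative.

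The rates are the same with $O(k\lambda)$ words of memory as with unlimited memory.

By part (b) and Section 5, these are also the rates for arbitrary predictors with $k$ bits of state, up to logarithmic factors.

## 7 Conclusion

For linear prediction, amplifying the recent gradient steps pays for the bias of truncation. The price of keeping $k$ weights falls from $R/\sqrt k$ to $\tilde O(R/k)$, and to $\tilde O(R^2/k^2)$ for smooth losses, in memory nearly linear in $k$. The lower bounds show that these exponents cannot be improved.

The constants and logarithmic factors are large, and we make no empirical claim. The sampled weights need not lie in the $L_1$ ball, and the analysis controls only their first two moments. A high-probability bound with the same sparsity remains open.

## A Proof of Theorem 3.1

We first construct the sparsifier, then analyze one epoch, and finally sum over epochs.

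**Proof of Lemma 3.1.** Identify the features with $\mathbb F_2^\lambda$, and let $\pi$ be a uniformly random invertible affine map of this space. Let $J_\ell$ be the set of $j$ for which $\pi(j)$ begins with $\ell$ zeros. These sets are nested and $|J_\ell|=2^{\lambda-\ell}$. For $j\ne j'$, the pair $(\pi(j),\pi(j'))$ is uniform over pairs of distinct points. Hence

$$
\Pr(j\in J_\ell)=2^{-\ell},\qquad \Pr(j,j'\in J_\ell)\le4^{-\ell}.\tag{5}
$$

Write $v_J$ for $v$ with the coordinates outside $J$ zeroed. For each $\ell<\lambda$, keep an independent copy of $F$ on $v_{J_\ell}$, and call its output $f_\ell$. Store the single coordinate in $J_\lambda$ exactly. Together with $\pi$, this takes $O(b\lambda^2)$ words. With $\odot$ denoting the coordinatewise product, define

$$
\xi_\ell=\mathbf 1_{J_\ell}-2\cdot\mathbf 1_{J_{\ell+1}},\qquad
Q(v)=\sum_{\ell=0}^{\lambda-1}2^\ell f_\ell\odot\xi_\ell+2^\lambda v_{J_\lambda}.
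$$

This vector has at most $2b\lambda+1$ nonzero entries. The sum $\sum_{\ell<\lambda}2^\ell\xi_\ell+2^\lambda\mathbf 1_{J_\lambda}$ telescopes to the all-ones vector. So, with $r_\ell=f_\ell-v_{J_\ell}$,

$$
Q(v)-v=\sum_{\ell<\lambda}2^\ell r_\ell\odot\xi_\ell .
$$

Condition on all CountSketch seeds and on the first $\ell$ coordinate functions of $\pi$. This fixes $J_\ell$, $r_\ell$ and the earlier summands. Put $n=|J_\ell|\ge2$. The next coordinate function of $\pi$, restricted to the affine space $J_\ell$, is a uniformly random nonconstant affine function.

Each $\xi_{\ell,j}$ with $j\in J_\ell$ is therefore a uniform sign. Of the $n-1$ possible nonzero linear parts, exactly $n/2$ separate two given distinct points of $J_\ell$. So two distinct signs have correlation $-1/(n-1)$. For any fixed coefficients $c_j$, it follows that

$$
\mathbf E\Big(\sum_{j\in J_\ell}c_j\xi_{\ell,j}\Big)^2
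=\frac{n\sum_jc_j^2-(\sum_jc_j)^2}{n-1}\le2\sum_{j\in J_\ell}c_j^2 .
$$

The summands of $Q(v)-v$ are thus martingale differences. This proves $\mathbf EQ(v)=v$, and

$$
\mathbf E\big(x^\top(Q(v)-v)\big)^2\le2\sum_{\ell<\lambda}4^\ell\sum_jx_j^2\,\mathbf E\big[\mathbf 1[j\in J_\ell]\,r_{\ell,j}^2\big].
$$

Since $b\ge1$, we have $\|v_{J_\ell}-H_bv_{J_\ell}\|\le\|v_{J_\ell\setminus\{j\}}\|$. Apply (2) conditionally on $\pi$, and then use (5):

$$
\mathbf E\big[\mathbf 1[j\in J_\ell]\,r_{\ell,j}^2\big]
\le\Big(9\cdot4^{-\ell}+\frac{2^{-\ell}}d\Big)\frac{\|v\|^2}b
\le\frac{10\cdot4^{-\ell}\|v\|^2}{b}.
$$

Substituting gives the variance bound. ∎

The next lemma is deterministic. It displays both the gain from amplification and the cost of truncation.

**Lemma A.1.** Consider an epoch, finished or not, with base $u$. Let $\Delta=-\eta\sum_ia_i$ and $V=\eta^2\sum_i\|a_i\|^2$, where the sums run over its rounds. For $\|\bar w\|_1\le R$,

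$$
2\eta\sum_ia_i^\top(v_i-\bar w)
=\|u-\bar w\|^2-\|u+\Delta-\bar w\|^2+(1+2\kappa)V-\kappa\big(V+\|\Delta\|^2\big).\tag{6}
$$

For any vector $f$, the new base $u'=H_b(\Pi(u+f))$ satisfies

$$
\|u'-\bar w\|^2\le\|u+\Delta-\bar w\|^2+\frac{\kappa b}{20}\|f-\Delta\|_\infty^2+\frac{82R^2}{\kappa b}.\tag{7}
$$

*Proof.* Expanding $\|\Delta_i-\eta a_i\|^2$ and summing gives $2\eta\sum_ia_i^\top\Delta_i=V-\|\Delta\|^2$. Also,

$$
2\eta\sum_ia_i^\top(u-\bar w)=\|u-\bar w\|^2-\|u+\Delta-\bar w\|^2+\|\Delta\|^2 .
$$

Adding $1+\kappa$ times the first identity to the second proves (6).

Let $p=\Pi(u+f)$. The projection satisfies $(u+f-p)^\top(p-\bar w)\ge0$, and $\|p-\bar w\|_1\le2R$. Hence

$$
\begin{aligned}
\|u+\Delta-\bar w\|^2
&\ge\|p-\bar w\|^2+2(u+\Delta-p)^\top(p-\bar w)\\
&\ge\|p-\bar w\|^2-4R\|f-\Delta\|_\infty .
\end{aligned}
$$

Each coordinate of $p$ dropped by $H_b$ has magnitude at most $R/b$. Therefore

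$$
\|u'-\bar w\|^2-\|p-\bar w\|^2=\sum_{j\text{ dropped}}(2p_j\bar w_j-p_j^2)\le\frac{2R^2}b .
$$

Finally, $4Rt\le\kappa bt^2/20+80R^2/(\kappa b)$ for all $t$, and $\kappa\le1$. Together these give (7). ∎

**Lemma A.2.** Run Algorithm 1 with each $a_i$ an arbitrary function of $w_1,\dots,w_i$. Then:

1. $\mathbf E\max_{i\le T}\|\Delta_i\|^2\le5\rho^2$.
2. For every fixed $\bar w$ with $\|\bar w\|_1\le R$,
$$
\mathbf E\sum_{i=1}^Ta_i^\top(v_i-\bar w)\le\frac{\|\bar w\|^2+R^2/T}{2\eta}+(0.5+\kappa)\eta\,\mathbf E\sum_{i=1}^T\|a_i\|^2 .
$$
3. For every fixed $i$ and $x$, we have $\mathbf E(w_i-v_i)=0$ and $\mathbf E\big(x^\top(w_i-v_i)\big)^2\le\sigma^2\|x\|^2$.

*Proof.* Regard all seeds as drawn independently in advance, with one $F$ and one $N$ for every round at which an epoch could start. There are finitely many seed values, so all expectations are finite. Changing a seed cannot change the run before the output of that sketch is first used.

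*Part 1.* Let $\mathcal G$ be the event that $\|\Delta\|\le N(\Delta)\le2\|\Delta\|$ in every execution of step 3. For an epoch starting at round $s$, consider the modified run in which that epoch is never ended. The at most $T$ partial sums of that epoch do not depend on the seed of its norm sketch. They agree with the actual partial sums through the actual end of the epoch. A union bound over $s$ and over these sums gives

$$
\Pr(\mathcal G^c)\le T^2\delta_0 .
$$

A nonzero $\Delta_i$ was tested in round $i-1$ without ending the epoch. Thus $\|\Delta_i\|\le2\rho$ on $\mathcal G$. That test also found $V<\rho^2$, so Cauchy–Schwarz gives $\|\Delta_i\|^2\le T\rho^2$ in all cases. Hence

$$
\mathbf E\max_i\|\Delta_i\|^2\le(4+T^3\delta_0)\rho^2\le5\rho^2 .
$$

*Part 2.* Index the finished epochs by $e$, with totals $\Delta^{(e)}$ and $V^{(e)}$ and recovered vectors $f^{(e)}$. An epoch's sketch $F$ is used only after the decision to end that epoch. So the event that an epoch starts at $s$ and finishes, together with its total, is independent of the seed of that sketch. Applying (2) for each $s$ gives

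$$
\mathbf E\sum_e\|f^{(e)}-\Delta^{(e)}\|_\infty^2\le\frac{10}b\,\mathbf E\sum_e\|\Delta^{(e)}\|^2 .
$$

Sum (6) over all epochs and apply (7) to the finished ones. For an unfinished last epoch, discard the two nonpositive terms of (6). The distances telescope from the initial base $u=0$, leaving

$$
\begin{aligned}
2\eta\,\mathbf E\sum_ia_i^\top(v_i-\bar w)
\le{}&\|\bar w\|^2+(1+2\kappa)\eta^2\,\mathbf E\sum_i\|a_i\|^2\\
&+\mathbf E\sum_e\Big[\frac{82R^2}{\kappa b}-\frac\kappa2\big(V^{(e)}+\|\Delta^{(e)}\|^2\big)\Big].
\end{aligned}
$$

On $\mathcal G$, every finished epoch has $V^{(e)}+\|\Delta^{(e)}\|^2\ge\rho^2=169R^2/(\kappa^2b)$. Every bracket is then negative. Off $\mathcal G$, the brackets sum to at most $82TR^2/\kappa$. The last expectation is therefore at most $82T^3\delta_0R^2/\kappa=R^2/T$.

*Part 3.* By (3) and (4),

$$
\frac{w_i-v_i}{1+\kappa}=\sum_{I\in\mathcal D(i)}\Big[\big(Q_I(\Delta^I)-\Delta^I\big)-\mathbf 1[I\text{ expired at }i]\big(Q_I'(\Delta^I)-\Delta^I\big)\Big].
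$$

The family $\mathcal D(i)$ is not random. The vector $\Delta^I$ is determined by the end of round $\max I$, before $Q_I$ or $Q_I'$ is used. The output of $Q_I'$ is not used until $I$ has expired, and a block that has expired stays expired. So neither $\Delta^I$ nor the event that $I$ is expired at round $i$ depends on the seed of $Q_I'$.

We may therefore apply Lemma 3.1 to each of these at most $2\lambda$ terms, conditionally on all seeds except its own. Each term has mean zero.

The vector $\Delta^I$ equals either $\Delta_{\max I+1}$ or $\Delta_{\max I+1}-\Delta_{\min I}$. Part 1 gives $\mathbf E\|\Delta^I\|^2\le20\rho^2$. The inner product of each term with $x$ thus has root mean square at most $20\rho\sqrt{\lambda/b}\,\|x\|$. By Minkowski's inequality,

$$
\sqrt{\mathbf E\big(x^\top(w_i-v_i)\big)^2}\le2\cdot2\lambda\cdot20\rho\sqrt{\lambda/b}\,\|x\|=\sigma\|x\| .\qquad∎
$$

**Proof of Theorem 3.1.** The number of nonzero weights is at most

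$$
b+2\lambda(2b\lambda+1)\le7b\lambda^2\le k .
$$

A block of length $2^h$ is needed only during its own rounds and the next $2^h$ rounds. Hence $O(\lambda)$ block sketches are stored at any time. The total memory, including $u$, $F$ and $N$, is $O(b\lambda^3)=O(k\lambda)$ words.

Write $\phi_i=\phi(\cdot,y_i)$, $p_i=w_i^\top x_i$, $\bar p_i=\bar w^\top x_i$ and $\zeta_i=(w_i-v_i)^\top x_i$. The sequence is fixed, so Lemma A.2(3) gives $\mathbf E\zeta_i=0$ and $\mathbf E\zeta_i^2\le C^2\sigma^2$.

In the Lipschitz case, convexity gives

$$
\phi_i(p_i)-\phi_i(\bar p_i)\le\phi_i'(p_i)(p_i-\bar p_i)\le a_i^\top(v_i-\bar w)+G|\zeta_i| .
$$

In the smooth case, put $D_i=\phi_i'(p_i)-\phi_i'(\bar p_i)$. The first inequality below holds for every convex function with a $\beta$-Lipschitz derivative [15, Theorem 2.1.5]:

$$
\begin{aligned}
\phi_i(p_i)-\phi_i(\bar p_i)
&\le\phi_i'(p_i)(p_i-\bar p_i)-\frac{D_i^2}{2\beta}\\
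&=a_i^\top(v_i-\bar w)+\phi_i'(\bar p_i)\zeta_i+D_i\zeta_i-\frac{D_i^2}{2\beta}\\
&\le a_i^\top(v_i-\bar w)+\phi_i'(\bar p_i)\zeta_i+\frac\beta2\zeta_i^2 .
\end{aligned}
$$

The coefficient $\phi_i'(\bar p_i)$ is not random, so its term has mean zero.

In both cases we obtain

$$
\mathbf EL(w_i,z_i)-L(\bar w,z_i)\le\mathbf E\,a_i^\top(v_i-\bar w)+\varepsilon_k .
$$

Sum over $i$, apply Lemma A.2(2), and use $\|a_i\|^2\le AL(w_i,z_i)+B$. Moving the loss terms to the left and dividing by $T$ gives the theorem. ∎

## B Proof of Corollary 3.1

Run Algorithm 1 with radius $1$, $\kappa=1/2$ and learning rate $1/\sqrt{BT}$, and call its outputs $q_i$. Play $w_i=s_iq_i$, feed $a_i=\nabla L(w_i,z_i)$ to the algorithm, and update

$$
s_1=0,\qquad s_{i+1}=s_i-\eta\,a_i^\top q_i .
$$

Each $a_i$ is a function of $q_1,\dots,q_i$, so Lemma A.2 applies.

Write $\bar w=s\bar q$ with $s=\|\bar w\|_1$ and $\|\bar q\|_1\le1$. By convexity, the total regret is at most

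$$
\sum_i(s_i-s)\,a_i^\top q_i+s\sum_ia_i^\top(q_i-\bar q).
$$

Telescoping $(s_i-s)^2$ bounds the first sum by $s^2/(2\eta)+(\eta G^2/2)\sum_i(x_i^\top q_i)^2$. Since $\|u\|\le1$ and $\rho\le26$, Parts 1 and 3 of Lemma A.2 give

$$
\mathbf E(x_i^\top q_i)^2\le C^2(1+2\sqrt5\rho+\sigma_1)^2=O(C^2).
$$

Parts 2 and 3 bound the expectation of the second term by $s\big(2\sqrt{BT}+T\sqrt B\,\sigma_1\big)$. Use $2s\sqrt{BT}\le s^2/(2\eta)+2\eta BT$ and divide by $T$. ∎
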